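# A short proof of the characterization of faithfulness in local independence graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A directed graph describes local independence or Granger noncausality in a stochastic process by means of $\mu$-separation. An independence model is faithful to the graph if each of its independences is a separation. Mogensen (2024) characterized faithfulness by four transitivity conditions on the edges, and proved their sufficiency by rerouting and classifying connecting walks. We show that sufficiency follows from a single substitution: at a self-edge, the fourth condition states faithfulness. We also give a short proof for graphs in which self-edges may be missing. Neither proof uses induction or an auxiliary result on walks. The statement includes a small correction to the fourth condition, which we show to be necessary.

## 1 Introduction

Learning a graph from independence tests relies on some form of *faithfulness*, the assumption that the graph accounts for the independences in the distribution. It is therefore natural to ask which independence models are faithful to a given graph. Sadeghi (2017) studied this question for conditional independence. For stochastic processes, the relevant relations are *local independence* (Schweder, 1970; Didelez, 2008) and *Granger noncausality* (Granger, 1969). Here the answer is the main theorem of Mogensen (2024, Theorem 3.1): an independence model is faithful to a graph if and only if it is *transitively closed* with respect to that graph.

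In this paper, we give a simpler proof of this theorem. We then show that it holds, still with a short proof, without the convention that every node has a self-edge. Finally, we treat the accompanying construction of a faithful graph. All arguments start from the definitions, which we now recall.

### 1.1 Graph Prerequisites

A *graph* $\mathcal D=(V,E)$ has a finite node set $V$ and an edge set $E\subseteq V\times V$. The edge $(\alpha,\beta)$ is written $\alpha\to\beta$, and it has a *tail* at $\alpha$ and a *head* at $\beta$. An edge $\alpha\to\alpha$ is a *self-edge*. Graphs in Mogensen (2024, Subsection 1.3) contain all self-edges by definition. We say so explicitly when we assume this.

A *walk* is a sequence of nodes $v_0,\ldots,v_l$ in which each step is specified as an edge $v_{i-1}\to v_i$ or $v_{i-1}\leftarrow v_i$ of the graph. Nodes and edges may be repeated. The walk is *nontrivial* if $l\geq1$, and *directed* if all steps point forward. An inner occurrence $v_i$, $0<i<l$, is a *collider* if both adjacent steps have a head there, and a *noncollider* otherwise. The set $\operatorname{an}(C)$ consists of the nodes from which a directed walk, possibly trivial, leads to $C$.

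**Definition 1.1** ($\mu$-separation, Mogensen and Hansen, 2020). A nontrivial walk from $\gamma$ to $\delta$ is *$\mu$-connecting given $C\subseteq V$* if $\gamma\notin C$, its last step has a head at $\delta$, its colliders are in $\operatorname{an}(C)$, and its noncolliders are outside $C$. If no such walk leads from a node of $A$ to a node of $B$, then $B$ is *$\mu$-separated* from $A$ given $C$.

When $C$ is fixed, we write $\gamma\rightsquigarrow\delta$ if there is a $\mu$-connecting walk from $\gamma$ to $\delta$ given $C$. We use the same symbol for such a walk.

### 1.2 Independence Models and Faithfulness

An *independence model* $\mathcal I$ is a set of triples $(A,B,C)$ of subsets of $V$. We identify nodes with singletons. The model $\mathcal I(\mathcal D)$ contains $(A,B,C)$ exactly when $B$ is $\mu$-separated from $A$ given $C$ in $\mathcal D$. Thus, $\gamma\rightsquigarrow\delta$ means $(\gamma,\delta,C)\notin\mathcal I(\mathcal D)$.

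**Definition 1.2** (Faithfulness). The model $\mathcal I$ is *faithful* with respect to $\mathcal D$ if $\mathcal I\subseteq\mathcal I(\mathcal D)$.

The model $\mathcal I$ satisfies (left and right) *decomposition* if $(A,B,C)\in\mathcal I$ implies $(A',B',C)\in\mathcal I$ for all $A'\subseteq A$ and $B'\subseteq B$. Local independence, Granger noncausality, and $\mu$-separation all have this property. Under decomposition, faithfulness is equivalent to

$$
\gamma\rightsquigarrow\delta\ \Longrightarrow\ (\gamma,\delta,C)\notin\mathcal I
\qquad\text{for all }C\subseteq V\text{ and }\gamma,\delta\in V. \tag{1}
$$

Indeed, (1) is faithfulness for singletons. Conversely, if $(A,B,C)\notin\mathcal I(\mathcal D)$, then $\gamma\rightsquigarrow\delta$ for some $\gamma\in A$ and $\delta\in B$, so (1) and decomposition give $(A,B,C)\notin\mathcal I$.

## 2 Transitivity Conditions

**Definition 2.1** (Transitivity conditions, Mogensen, 2024). The model $\mathcal I$ is *transitively closed* with respect to $\mathcal D$ if the following hold for every $C\subseteq V$, every edge $\alpha\to\beta$ of $\mathcal D$ with $\alpha\notin C$, and all $\gamma,\delta\in V$.

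- **D0** $(\alpha,\beta,C)\notin\mathcal I$.
- **D1** If $\gamma\rightsquigarrow\alpha$, then $(\gamma,\beta,C)\notin\mathcal I$.
- **D2** If $\beta\in C$, $\gamma\rightsquigarrow\beta$, and $\alpha\rightsquigarrow\delta$, then $(\gamma,\delta,C)\notin\mathcal I$.
- **D3** If $\beta\notin C$ and $\alpha\rightsquigarrow\delta$, then $(\beta,\delta,C)\notin\mathcal I$.

Conditions of this kind originate in the work of Mogensen and Hansen (2020) on Markov equivalence; see also Mogensen (2023).

Our formulation differs from the printed one in two places. First, D3 is printed without the proviso $\beta\notin C$, although the original sufficiency proof only applies it with $\beta\notin C$. Second, we list decomposition as a hypothesis of the theorem, whereas the original invokes it in the proof. The equivalence is false if either is omitted.

**Example 2.2.** Let $\mathcal D$ be any graph with an edge $1\to2$ between distinct nodes.

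(a) The model $\mathcal I=\mathcal I(\mathcal D)$ is faithful. For $C=\{2\}$ we have $1\rightsquigarrow2$, so D3 without the proviso would require $(2,2,C)\notin\mathcal I$. This fails, as no $\mu$-connecting walk starts in $C$.

(b) The model $\mathcal I=\{(V,V,\emptyset)\}$ violates decomposition. It contains no triple of the form $(\gamma,\delta,C)$, so it is transitively closed. The edge $1\to2$ shows that it is not faithful.

The proviso only weakens D3. Our proofs that transitive closure implies faithfulness therefore also apply to D3 as printed.

## 3 Characterization of Faithfulness

**Theorem 3.1** (Mogensen, 2024). *Let $\mathcal D$ be a graph containing all self-edges, and let $\mathcal I$ satisfy decomposition. Then $\mathcal I$ is transitively closed with respect to $\mathcal D$ if and only if it is faithful with respect to $\mathcal D$.*

*Proof.* Let $\mathcal I$ be transitively closed, and let $\gamma\rightsquigarrow\delta$. Then $\gamma\notin C$, so D3 for the edge $\gamma\to\gamma$ gives $(\gamma,\delta,C)\notin\mathcal I$. This is (1).

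Conversely, assume (1), and let $\alpha\to\beta$ be an edge with $\alpha\notin C$. The premises of D0, D1, D2, and D3 provide, respectively, the walks

$$
\alpha\to\beta,\qquad
\gamma\rightsquigarrow\alpha\to\beta,\qquad
\gamma\rightsquigarrow\beta\leftarrow\alpha\rightsquigarrow\delta,\qquad
\beta\leftarrow\alpha\rightsquigarrow\delta .
$$

Each starts outside $C$ and ends with a head. Where pieces are joined, $\alpha$ is a noncollider outside $C$ and, in the third walk, $\beta$ is a collider in $C$. The walks are therefore $\mu$-connecting, and (1) gives the four conclusions. ∎

The proof shows that transitive closure is equivalent to (1) for every independence model, since decomposition only serves to pass from nodes to sets. It also shows that D0–D2 follow from D3 when all self-edges are present.

### 3.1 Graphs with Arbitrary Self-Edges

Self-edges cannot be exempted from Definition 2.1. Otherwise, the model containing all triples would be transitively closed with respect to the one-node graph $1\to1$ without being faithful. One may still ask what happens if only D0 is imposed on self-edges, or if some self-edges are absent. The next theorem covers both situations, and it contains Theorem 3.1.

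**Theorem 3.2.** *Let $\mathcal D$ be any graph, and let $\mathcal I$ satisfy decomposition. Then $\mathcal I$ is transitively closed with respect to $\mathcal D$ if and only if it is faithful with respect to $\mathcal D$. This remains true if D1–D3 are imposed only on edges between distinct nodes.*

The premises of D1–D3 refer to the graph, so there is no need to reduce a connecting walk to shorter ones. We may extend it instead. If its first node is in $\operatorname{an}(C)$, one extension makes D2 applicable, whatever the walk looks like. If not, the walk is directed or begins with a backward step, and one of the other conditions applies at once. The proof is in Appendix A.

### 3.2 The Edge-Transitive Graph

Mogensen (2024) also constructs a faithful graph from the independence model alone. We include this result for completeness. It is not used for Theorems 3.1 and 3.2.

**Definition 3.3** (Edge-transitive graph). Let E0–E3 be the conditions D0–D3 with each premise $x\rightsquigarrow y$ replaced by $(x,y,C)\notin\mathcal I$. The graph $\mathcal F_{\mathcal I}$ on $V$ contains $\alpha\to\beta$ exactly when E0–E3 hold for all $C\subseteq V\setminus\{\alpha\}$ and all $\gamma,\delta\in V$.

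**Theorem 3.4** (cf. Mogensen, 2024, Theorem 3.3 and Proposition 3.4). *If $\mathcal I$ satisfies decomposition, then it is faithful with respect to $\mathcal F_{\mathcal I}$ and every graph obtained from $\mathcal F_{\mathcal I}$ by deleting edges. If $\mathcal I=\mathcal I(\mathcal D)$, then $\mathcal F_{\mathcal I}=\mathcal D$.*

Unlike the original definition, Definition 3.3 has the proviso $\beta\notin C$ in E3 and also tests self-edges. For a self-edge, only E0 is a restriction. If every self-edge satisfies E0, the original graph is a subgraph of $\mathcal F_{\mathcal I}$, and the theorem shows that $\mathcal I$ is faithful to it. Otherwise, $\mathcal I$ is not faithful to any graph containing all self-edges.

## 4 Discussion

The only earlier proof of Theorem 3.1 known to us is the original one. To derive faithfulness, it first reroutes a connecting walk so that all colliders are in $C$, using Mogensen and Hansen (2020, Proposition 3.3). It then sorts the walks of length at least two into three types and splits the walk according to its type. Our proof of Theorem 3.1 replaces all of this by one instance of D3. The converse is the composition argument of Mogensen (2024, Propositions 2.2 and 2.3), written out for all four conditions.

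The proof of Theorem 3.2 shows that the rerouting result can be avoided even without self-edges. Following a directed path to $C$ and back is a standard device. It underlies such rerouting results (see also Forré, 2021, Lemma G.1) and the Bayes-ball algorithm (Shachter, 1998). Here a single such path, attached to the first node, is enough, and the given walk is left intact. Induction is used only for Theorem 3.4, whose premises refer to $\mathcal I$. There we follow Mogensen (2024) in arguing by walk length and in identifying $\mathcal F_{\mathcal I(\mathcal D)}$.

## A Proofs

*Proof of Theorem 3.2.* The second paragraph of the proof of Theorem 3.1 applies to any graph, so faithfulness implies transitive closure. Now let $\mathcal I$ be transitively closed, and let $\omega$ be a $\mu$-connecting walk from $\gamma$ to $\delta$ given $C$. To obtain (1), we show that $(\gamma,\delta,C)\notin\mathcal I$.

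(i) If $\omega$ is directed, it is a single edge or has the form $\gamma\rightsquigarrow\alpha\to\delta$ with $\alpha\notin C$. Apply D0 or D1.

(ii) If $\omega$ begins with $\gamma\leftarrow\alpha$, this is not its last step, since $\omega$ ends with a head. Hence $\alpha$ is a noncollider, $\alpha\notin C$, and the rest of $\omega$ shows that $\alpha\rightsquigarrow\delta$. Apply D3.

(iii) Otherwise, $\omega$ begins with $\gamma\to\cdots\to v\leftarrow$. The collider $v$ is in $\operatorname{an}(C)$, and hence so is $\gamma$. Take a shortest directed walk $\pi$ from $\gamma$ to $C$. It is nontrivial and meets $C$ only in its last node. Let $\alpha\to\beta$ be its last edge, so that $\alpha\notin C$, $\beta\in C$, and $\gamma\rightsquigarrow\beta$. Going back along $\pi$ from $\alpha$ to $\gamma$ and then following $\omega$ shows that $\alpha\rightsquigarrow\delta$, as all new inner occurrences are noncolliders outside $C$. Apply D2.

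For the last claim of the theorem, choose $\omega$ as short as possible. Then $\alpha\neq\delta$ in (i) and $\alpha\neq\gamma$ in (ii), while $\alpha\neq\beta$ always holds in (iii). ∎

*Proof of Theorem 3.4.* Fix $C$, and write $R(x,y)$ for $(x,y,C)\notin\mathcal I$. Consider a directed walk $x_0\to\cdots\to x_k$ in $\mathcal F_{\mathcal I}$ with $k\geq1$ and $x_0,\ldots,x_{k-1}\notin C$. Then

- (a) $R(x_0,x_k)$ holds, by E0 and repeated use of E1;
- (b) $R(x_0,\delta)$ implies $R(x_{k-1},\delta)$ for every $\delta$, by repeated use of E3.

Let $\omega$ be a $\mu$-connecting walk in $\mathcal F_{\mathcal I}$ from $\gamma$ to $\delta$ given $C$. We prove $R(\gamma,\delta)$ by induction on its length, using the three cases above. If $\omega$ is directed, which includes length one, use (a). If it begins with $\gamma\leftarrow\alpha$, then $\alpha\notin C$, induction gives $R(\alpha,\delta)$, and E3 applies.

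Otherwise, $\omega$ begins with $\gamma\to\cdots\to v\leftarrow u$, where $v\in\operatorname{an}(C)$. As $\omega$ ends with a head, $u$ is a noncollider. Hence $u\notin C$, and induction applied to the rest of $\omega$ gives $R(u,\delta)$. Take a shortest directed walk from $v$ to $C$, possibly trivial, and call its last node $\beta$. Append it to each of $\gamma\to\cdots\to v$ and $u\to v$. Both resulting walks are directed and meet $C$ only in their last node. Let $\alpha\to\beta$ be the last edge of the second. Then (a) for the first walk gives $R(\gamma,\beta)$, (b) for the second gives $R(\alpha,\delta)$, and E2 gives $R(\gamma,\delta)$.

This proves (1) for $\mathcal F_{\mathcal I}$, and hence faithfulness. Deleting edges creates no $\mu$-connecting walks, so it preserves faithfulness.

Finally, let $\mathcal I=\mathcal I(\mathcal D)$. Then E0–E3 coincide with D0–D3 for $\mathcal D$, so every edge of $\mathcal D$ is in $\mathcal F_{\mathcal I}$ by Theorem 3.2. Suppose that $\alpha\to\beta$ is not in $\mathcal D$, and put $C=V\setminus\{\alpha\}$. The last edge of a $\mu$-connecting walk has its tail outside $C$, so such a walk ending at $\beta$ would have to end with $\alpha\to\beta$. Thus $(\alpha,\beta,C)\in\mathcal I$, and E0 excludes $\alpha\to\beta$ from $\mathcal F_{\mathcal I}$. ∎
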